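\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bz}{\mathbf{0}}
\allowdisplaybreaks

\title{On the Limits of Non-Monotone $k$-Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove two value-oracle lower bounds for non-monotone $k$-submodular maximization. First, for $k=3$ and $k=4$, a $0.565$-approximation for nonnegative objectives requires exponentially many queries, even without constraints. The previous bounds were $3/5$ and $4/7$. For $k=3$, our bound is within $0.004$ of the ratio of Oshima's unconstrained algorithm. Together with known results, it shows that the unconstrained non-monotone problem has the same threshold as the monotone one if and only if $k\ge5$. Second, we consider guarantees on the gain over the empty solution, which is what the Frank-Wolfe analysis of Huang, Wang and Zhou bounds, with ratio $1/3$. For every fixed $k\geq3$, we show that the threshold for such guarantees under a matroid constraint is exactly $\min\{\gamma,\frac{k}{2k-1}\}$, where $\gamma=0.536\ldots$ solves $2\ln\frac1{1-\gamma}=1+\gamma$.
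\end{abstract}

\tableofcontents

\section{Introduction}

Many selection problems also ask for a label for each selected item: a topic for each seed user in a network, or a device type for each sensor location. With $n$ items and $k$ labels, a solution is a vector $\bs\in\{0,\ldots,k\}^n$, where $0$ means that the item is not selected. The standard model of diminishing returns on this domain is $k$-submodularity. A function $f:\{0,\ldots,k\}^n\to\R$ is \emph{$k$-submodular} if
\[
f(\bs)+f(\bs')\ge f(\bs\sqcap\bs')+f(\bs\sqcup\bs')\qquad\text{for all }\bs,\bs'.
\]
Here $\sqcap$ and $\sqcup$ are the coordinate-wise minimum and maximum, except that both return $0$ on two different nonzero labels.

Huang, Wang and Zhou~\cite{HWZ} introduced a multilinear extension of these functions. For nonnegative non-monotone objectives, they obtained a $(1/3-\varepsilon)$-approximation under a matroid or $O(1)$ knapsack constraints. Their analysis rests on \emph{pairwise monotonicity}: the marginal gains of two different labels of one item have a nonnegative sum. They suggested a closer study of this property as a direction for future work. The ratio has since been raised to $0.48$ for a matroid~\cite{WWY} and to $1/2-\varepsilon$ for $O(1)$ knapsacks~\cite{CGJY}. We ask where such improvements must stop.

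For $k=2$ they stop at $1/2$, which is the threshold of the unconstrained problem~\cite{WZ}. For $k\ge3$, the best known hardness bound is $\frac{k}{2k-1}$, due to Chen~\cite{Chen}. His instances are monotone and unconstrained, and in that setting the bound is tight~\cite{ITY}. Aggarwal~\cite[Corollary~4]{Agg} attains $\frac k{2k-1}-\varepsilon$ for unconstrained non-monotone objectives when $k\ge5$. This leaves $k=3$ and $k=4$ open even without constraints. To our knowledge, no earlier lower bound separates non-monotone from monotone objectives for any $k\ge3$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
\multicolumn{2}{|l|}{Problem type} & Prior hardness~\cite{Chen} & Our results\\
\hline
Approximation ratio, $f\geq0$, & $k=3$ & $3/5$ & hardness $\mathbf{0.565}$\\
\cline{2-4}
no constraint & $k=4$ & $4/7=0.571\ldots$ & hardness $\mathbf{0.565}$\\
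\hline
Gain ratio, & $3\le k\le7$ & $k/(2k-1)$ & threshold $\gamma=\mathbf{0.536\ldots}$\\
\cline{2-4}
single matroid & $k\ge8$ & $k/(2k-1)$ & threshold $k/(2k-1)$\\
\hline
\end{tabular}
\caption{Bounds for non-monotone $k$-submodular maximization in the value-oracle model. ``Threshold'' means that hardness and algorithm match up to any $\varepsilon>0$.}
\label{tab}
\end{table}

\subsection{Our contributions}

Table~\ref{tab} lists our results. The first concerns the two open values of $k$.

\begin{theorem}[\textbf{Informal, see Theorem~\ref{thm:one}}]
For $k\in\{3,4\}$, a $0.565$-approximation for unconstrained nonnegative $k$-submodular maximization requires exponentially many value queries.
\end{theorem}

The unconstrained problem is a special case of the matroid and knapsack problems, so the bound applies to them too. For $k=3$, Oshima~\cite{Osh} gave an unconstrained $\frac{\sqrt{17}-3}{2}$-approximation. The interval known to contain the unconstrained threshold therefore shrinks from $[0.5615,0.6]$ to $[0.5615,0.565]$. With the results cited above, the theorem also completes a classification: for $k\ge2$, the unconstrained thresholds for monotone and for general nonnegative objectives coincide if and only if $k\ge5$.

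Our second result determines how much can be obtained from diminishing returns and pairwise monotonicity alone. Under a matroid constraint, the analysis in~\cite{HWZ} uses the sign of $f$ only to drop the term $f(\bz)$. It proves
\[
\EE[f(\bs)]-f(\bz)\ge(1/3-\varepsilon)\,(\OPT-f(\bz)).
\]
We call the constant in such a guarantee a \emph{gain ratio}. Equivalently, it is an approximation ratio for functions that satisfy $f(\bz)=0$ but may take negative values.

\begin{theorem}[\textbf{Informal, see Theorem~\ref{thm:two}}]
For every fixed $k\ge3$, the value-oracle threshold for the gain ratio under a matroid constraint is $\min\{\gamma,\frac k{2k-1}\}$, where $\gamma=0.536\ldots$. The lower bound holds for a cardinality constraint.
\end{theorem}

The bound $\gamma$ applies to the gain ratio, and we do not claim it for the ordinary ratio on nonnegative functions. It shows that a proof of an ordinary ratio above $\gamma$, for a matroid or a knapsack, must use nonnegativity at points other than $\bz$. The matching algorithm does give the same ordinary ratio for nonnegative $f$ under a matroid, which exceeds the $0.48$ of~\cite{WWY} for all $k\ge3$.

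\subsection{Technical overview}

\paragraph{Hidden labels.}
We follow the hidden-partition method~\cite{FMV,Von,ITY}. Each item has a secret correct label, and the objective is a function, called a kernel, of the fractions of items labeled in each way. From Chen~\cite{Chen} we take two features of the kernel. It ignores the secret on one side of a cutoff, and on the other side it is affine in the fraction of correct labels.

\paragraph{Challenges in using non-monotonicity.}
We want a wrong label to destroy value. If the secret is uniform over $k\ge3$ labels and wrong labels are interchangeable, pairwise monotonicity forbids this. We therefore hide the correct label among labels $1$ and $2$ only. If a wrong label has marginal gain $-c$, then labels $3,\ldots,k$ must have gain at least $c$, and an algorithm can collect this gain without knowing the secret. The difficulty is to make it decay quickly while preserving diminishing returns.

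\paragraph{Technical idea: A transport equation.}
Let $t$ be the fraction of items with labels in $\{1,2\}$, and $z$ the fraction with larger labels. Let $-\mu(t,z)$ be the second derivative in $t$ of the value that the algorithm sees. Keeping pairwise monotonicity tight between the wrong label and label $3$ leads to
\[
(1-t-z)(2\mu_t+\mu_z)=\mu .
\]
The solutions are $B(t-2z)(1-t-z)^{-1/3}$, and we take $B$ affine. For small $z$, this solution violates pairwise monotonicity between labels $1$ and $2$. We repair it by freezing $\mu$ in $t$ beyond the characteristic line $t-2z=1/3$. Because the line is a characteristic, the resulting kink does not destroy concavity in $z$.

\paragraph{The exact gain threshold.}
Here the hard instance is simple. Label $1$ earns a hard monotone submodular function minus a linear cost, and every other label earns that cost as a reward. Most of the work lies in showing that no instance is worse. We give one rule for choosing labels that controls two losses at once: the loss from selecting an item outside the optimum, and the loss from mislabeling an item inside it. We then add fractional mass on a schedule that combines the two bounds into a linear error term, which online gradient ascent removes.

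\subsection{Other related works}

Iwata, Tanigawa and Yoshida~\cite{ITY} gave an unconstrained $1/2$-approximation and the earlier hardness bound $\frac{k+1}{2k}$. Chen et al.~\cite{CCG} first improved on $1/3$ under constraints. Our algorithm uses auxiliary solutions as in~\cite{ITY,HWZ}, and gives them a decreasing weight as in the Bellman-type analyses of~\cite{CCG,WWY}. The rate $\frac{1-V}{1+V}$ at which our weight $V$ decreases already occurs in~\cite{WWY}. Reductions to online linear optimization are used in~\cite{Agg,AD}. Our hard instance for the gain ratio builds on the $1-1/e$ lower bound~\cite{NW,Von}. Bodek and Feldman~\cite{BF} proved related hardness for a monotone submodular function minus a linear one.

\section{Preliminaries}

Write $a^+=\max\{a,0\}$ and $\supp(\bs)=\{i:\bs_i\ne0\}$. If $\bs_i=0$, let $\Delta_{i,j}f(\bs)$ be the change in $f$ when item $i$ receives label $j\in[k]$. Write $\bs\preceq\bs'$ if $\bs'$ agrees with $\bs$ on $\supp(\bs)$.

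\begin{lemma}[\textbf{Characterization~\cite{WZ}}]\label{lem:wz}
For $k\ge2$, a function $f$ is $k$-submodular if and only if both of the following hold.
\begin{itemize}
\item (Orthant submodularity) $\Delta_{i,j}f(\bs)\ge\Delta_{i,j}f(\bs')$ whenever $\bs\preceq\bs'$ and $\bs'_i=0$.
\item (Pairwise monotonicity) $\Delta_{i,j}f(\bs)+\Delta_{i,l}f(\bs)\ge0$ whenever $\bs_i=0$ and $j\ne l$.
\end{itemize}
\end{lemma}

\paragraph{Constrained $k$-submodular maximization.}
A matroid constraint requires $\supp(\bs)$ to be independent in a matroid given by an independence oracle. A cardinality constraint requires $|\supp(\bs)|\le B$. We denote the best feasible value by $\OPT$. Algorithms may be randomized and may query $f$ anywhere, but must return a feasible $\bs$.

\begin{definition}[\textbf{Approximation ratio and gain ratio}]
An algorithm is an \emph{$\alpha$-approximation} if $\EE[f(\bs)]\ge\alpha\,\OPT$ for all nonnegative $k$-submodular $f$. It has \emph{gain ratio} $\alpha$ if $\EE[f(\bs)]-f(\bz)\ge\alpha(\OPT-f(\bz))$ for all real-valued $k$-submodular $f$.
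\end{definition}

\paragraph{Multilinear extension.}
Let $\Delta_k^n=\{\bx\in\R_{\ge0}^{n\times k}:|\bx_i|\le1\text{ for all }i\}$, where $|\bx_i|=\sum_j\bx_{i,j}$. The multilinear extension $F(\bx)$ is the expected value of $f$ when each item $i$ independently receives label $j$ with probability $\bx_{i,j}$, and label $0$ otherwise. Let $M=\max_{i,j}\Delta_{i,j}f(\bz)$. By Lemma~\ref{lem:wz}, all marginal gains lie in $[-M,M]$.

\begin{lemma}[\textbf{Extension and rounding~\cite[Lemmas 3.3 and 3.5]{HWZ}}]\label{lem:ext}
All second partial derivatives of $F$ lie in $[-2M,0]$, and $\partial_{i,j}F+\partial_{i,l}F\ge0$ for $j\ne l$. If $(|\bx_i|)_{i\in[n]}$ lies in a matroid polytope, then $\bx$ can be rounded in polynomial time, without value queries, to a feasible $\bs$ with $\EE[f(\bs)]\ge F(\bx)$.
\end{lemma}

This is stated in~\cite{HWZ} for nonnegative $f$. It extends to real-valued $f$ by adding a constant.

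\paragraph{Indistinguishability.}
Both lower bounds use the following standard argument~\cite{FMV,Von}.

\begin{lemma}\label{lem:hide}
Fix a constraint. Let $f_\omega$ be drawn from a finite family of functions, each with $\OPT\ge\nu_1>0$. Let $\bar f$ be a fixed function that is at most $\nu_0\geq 0$ on feasible solutions. Suppose that $\Pr_\omega[f_\omega(\bs)\ne\bar f(\bs)]\le p$ for every $\bs$. Then every algorithm making at most $Q$ queries has expected value at most $(\nu_0/\nu_1+(Q+1)p)\,\OPT$ on some $f_\omega$.
\end{lemma}

\begin{proof}
Fix the random bits and run the algorithm on $\bar f$ for at most $Q$ queries. The queries and the output do not depend on $\omega$. With probability at least $1-(Q+1)p$, the function $f_\omega$ agrees with $\bar f$ on all of them. The run on $f_\omega$ is then identical, and its output has value at most $(\nu_0/\nu_1)\OPT$. Otherwise the output has value at most $\OPT$. Now average the ratio over $\omega$ and the random bits.
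\end{proof}

\section{Results for nonnegative $k$-submodular maximization}

\begin{theorem}[\textbf{Main theorem I}]\label{thm:one}
For every $k\ge3$, any $0.565$-approximation algorithm for unconstrained nonnegative $k$-submodular maximization makes $2^{\Omega(n)}$ value queries in the worst case. This holds even if $f(\bz)=0$.
\end{theorem}

The statement is new for $k=3$ and $k=4$. We define the kernel in Section~\ref{sec:kernel} and turn it into hard instances in Section~\ref{sec:pf1}.

\subsection{A non-monotone kernel}\label{sec:kernel}

The variables $x$, $y$ and $z$ stand for the fractions of items with the correct label, with the wrong label in $\{1,2\}$, and with a label in $\{3,\ldots,k\}$. Subscripts $x,y,z,t$ denote partial derivatives.

\begin{definition}[\textbf{Kernel}]
Let $N(h)=6h^{2/3}+\frac{39}{10}h^{5/3}$ and $\beta=1/N(7/9)$. For $t,z\ge0$ with $t+z<1$, let
\[
\mu^0(t,z)=\beta\,\frac{6+t-2z}{(1-t-z)^{1/3}},\qquad
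\mu(t,z)=\mu^0\big(\min\{t,\tfrac13+2z\},\,z\big).
\]
Define $\varphi$ on $[0,1)$ by $\varphi(0)=0$ and
\[
\varphi'(z)=\beta\big(2h^{2/3}+\tfrac1{10}h^{5/3}\big)+\big(\beta N(h)-1\big)^+,\qquad h=1-z.
\]
On $D=\{(x,y,z):y,z\ge0,\ x+y\ge0,\ x+y+z<1\}$, the kernel is
\[
\Phi(x,y,z)=\varphi(z)+x+y-\int_0^{\min\{2y,\,x+y\}}(x+y-u)\,\mu(u,z)\,du .
\]
We also set $G(v,z)=\varphi(z)+v-\int_0^v(v-u)\mu(u,z)\,du$ for $v,z\geq0$ with $v+z<1$.
\end{definition}

The next lemma collects what we need about $\Phi$. Its proof is in Appendix~\ref{app:kernel}.

\begin{lemma}[\textbf{Properties of the kernel}]\label{lem:kernel}
The function $\Phi$ is continuously differentiable on $D$ and has the following properties.
\begin{itemize}
\item (Pairwise monotonicity) $\Phi_x$, $\Phi_z$, $\Phi_x+\Phi_y$ and $\Phi_y+\Phi_z$ are nonnegative.
\item (Diminishing returns) $\Phi_x$, $\Phi_y$ and $\Phi_z$ are nonincreasing in each variable.
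\item (Lower bounds) $\Phi\ge0$ and $\Phi(x,y,0)\ge x-y$.
\item (Gap) $\Phi(x,y,z)=G(x+y,z)$ whenever $x\le y$, and $G<0.56498$ everywhere.
\end{itemize}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:one}: Hiding the labels}\label{sec:pf1}

Let $\delta=10^{-6}$, and draw $\sigma\in\{1,2\}^n$ uniformly. For a solution $\bs$, let $X$, $Y$ and $Z$ count the items with $\bs_i=\sigma_i$, with $\bs_i=3-\sigma_i$, and with $\bs_i\ge3$, respectively. Define
\[
f_\sigma(\bs)=\Phi(\pi(\bs)),\qquad
\pi(\bs)=\Big(\frac X{n+2}-\delta,\ \frac Y{n+2}+\delta,\ \frac Z{n+2}\Big)\in D.
\]
Then $f_\sigma\ge0$ and $f_\sigma(\bz)=0$.

\paragraph{$k$-submodularity.}
Every marginal gain has the form $\int_0^{1/(n+2)}\Phi_a(\pi(\bs)+u\mathbf e_a)\,du$, where the coordinate $a\in\{x,y,z\}$ depends only on the item and its label. Since $\bs\preceq\bs'$ implies $\pi(\bs)\le\pi(\bs')$, diminishing returns gives orthant submodularity.

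Now take two different labels of an unselected item, with coordinates $a$ and $b$. Either $a\ne b$ or $a=b=z$, so $\Phi_a+\Phi_b\ge0$ on $D$. For $0\le u\le\frac1{n+2}$, the point $\pi'=\pi(\bs)+u\mathbf e_a+u\mathbf e_b$ has coordinate sum at most $\frac{n+1}{n+2}$ and hence lies in $D$. Therefore
\[
\Phi_a(\pi(\bs)+u\mathbf e_a)+\Phi_b(\pi(\bs)+u\mathbf e_b)\ge\Phi_a(\pi')+\Phi_b(\pi')\ge0.
\]
Integrating gives pairwise monotonicity. By Lemma~\ref{lem:wz}, $f_\sigma$ is $k$-submodular.

\paragraph{Query complexity.}
The function $\bar f(\bs)=G(\frac{X+Y}{n+2},\frac Z{n+2})$ does not depend on $\sigma$ and is less than $0.56498$. It equals $f_\sigma(\bs)$ unless $X-Y>2\delta(n+2)$. For fixed $\bs$, the difference $X-Y$ is a sum of at most $n$ independent uniform signs. By Hoeffding's inequality, this event has probability at most $e^{-2\delta^2n}$.

On the other hand, $f_\sigma(\sigma)\ge\frac n{n+2}-2\delta\ge1-3\delta$ for large $n$. By Lemma~\ref{lem:hide}, an algorithm making $Q$ queries has ratio at most $0.56499+(Q+1)e^{-2\delta^2n}$. A ratio of $0.565$ thus requires $Q+1\ge10^{-5}e^{2\delta^2n}$. \qed

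\section{Results for the gain ratio}

Let $I(V)=2\ln\frac1{1-V}-V$ on $[0,1)$, so that $I'(V)=\frac{1+V}{1-V}$. Let $\gamma$ be the solution of $I(\gamma)=1$. Then $0.536<\gamma<0.537$, so $\gamma<\frac k{2k-1}$ exactly when $k\le7$.

\begin{theorem}[\textbf{Main theorem II}]\label{thm:two}
Fix $k\ge3$ and $\varepsilon>0$, and let $\alpha=\min\{\gamma,\frac k{2k-1}\}$.
\begin{itemize}
\item Gain ratio $\alpha+\varepsilon$ under a cardinality constraint requires $2^{\Omega(n)}$ value queries.
\item Gain ratio $\alpha-\varepsilon$ under a matroid constraint is achieved by a randomized polynomial-time algorithm.
\end{itemize}
\end{theorem}

\subsection{The lower bound}

Chen~\cite[Theorem 1.1 and Lemma 2.2]{Chen} proves that ratio $\frac k{2k-1}+\varepsilon$ requires $2^{\Omega(n)}$ queries on unconstrained monotone instances with $f(\bz)=0$. These are cardinality instances with budget $n$. It remains to prove the bound $\gamma$.

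Fix a small $\delta>0$. Set the budget to $B=\lfloor\delta n/(2\ln\frac1\delta)\rfloor$, and draw a uniform set $O\subseteq[n]$ of size $B$. Let $A(x)=e^{-x}$ on $[0,\delta]$ and $A(x)=e^{-\delta}(1+\delta-x)$ on $[\delta,1]$. This function is positive, decreasing and convex, and $A(x)\le e^{-x}$. The partial derivatives of $1-A(x)e^{-u}$ are therefore nonnegative and nonincreasing in both variables. Truncation preserves monotone submodularity, so
\[
g_O(S)=\min\Big\{1-\delta,\ 1-A\big(|S\cap O|/B\big)\,e^{-|S\setminus O|/B}\Big\}
\]
is monotone and submodular. Let $c_0=\frac{1-\gamma}{1+\gamma}$ and $S_1=\{i:\bs_i=1\}$, and define
\[
f_O(\bs)=(1+c_0)\,g_O(S_1)+\frac{c_0}B\big(|\supp(\bs)|-2|S_1|\big).
\]
Label $1$ has diminishing marginal gains that are at least $-c_0/B$. Every other label has gain exactly $c_0/B$. Thus $f_O$ is $k$-submodular by Lemma~\ref{lem:wz}, and $f_O(\bz)=0$. Giving label $1$ to all of $O$ shows that $\OPT\ge(1+c_0)(1-\delta)-c_0\ge1-2\delta$.

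Write $t=|S_1|/B$, and let $\bar f$ be obtained from $f_O$ by replacing $g_O(S_1)$ with $\min\{1-\delta,1-e^{-t}\}$. If $t\ge\ln\frac1\delta$, both of these quantities equal $1-\delta$. Otherwise $\EE|S_1\cap O|\le\delta B/2$, and they agree unless $|S_1\cap O|>\delta B$. By Hoeffding's inequality for sampling without replacement, this has probability at most $e^{-\delta^2B/2}$.

For feasible $\bs$,
\[
\bar f(\bs)\le(1+c_0)(1-e^{-t})+c_0(1-2t).
\]
The right side is concave in $t$ and is maximized when $e^{-t}=\frac{2c_0}{1+c_0}=1-\gamma$. By the definition of $\gamma$, this means $t=\frac{1+\gamma}2$, and the maximum is $1-2c_0t=\gamma$. Lemma~\ref{lem:hide} with small enough $\delta$ proves the first part of Theorem~\ref{thm:two}.

\subsection{Our algorithm}

Let $\rho=\frac{1-\alpha}\alpha$, so that $\rho\ge\max\{\frac67,1-\frac1k\}$. Given $g\in\R^k$, call $a\in\R^k$ \emph{admissible} if $a\le g$ and $a_j+a_l\ge0$ for all $j\ne l$. In the analysis, $g$ is one row of the gradient at the current point, and $a$ is the same row at an unknown larger point. The following lemma is proved in Appendix~\ref{app:rule}.

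\begin{lemma}[\textbf{Label rule}]\label{lem:rule}
Let $k\geq3$, $0\le r\le1/\rho$ and $c=\frac{1+r}{1+2r}$. From $g\in\R^k$ and $r$ one can compute in polynomial time a distribution $p$ on $[k]$ such that, for all admissible $a$ and all $l\in[k]$,
\begin{align}
\langle p,g\rangle+r\langle p,a\rangle&\ge c\max_jg_j^+,\label{eq:out}\\
\langle p,g\rangle+r\big(\langle p,a\rangle-a_l\big)&\ge(1-\rho r)\,c\,g_l^+.\label{eq:in}
\end{align}
\end{lemma}

For $t\in[0,1]$, define $V(t)$ by $I(V(t))=(1-t)I(\alpha)$, and put
\[
r(t)=\frac{V(t)}{1-V(t)},\qquad\theta(t)=\frac1{1+2r(t)}=\frac{1-V(t)}{1+V(t)}.
\]
Then $V$ decreases from $\alpha$ to $0$, the function $\theta$ is increasing, and $-V'=I(\alpha)\theta\le\theta$. Moreover $r'=-I(\alpha)\frac{(1+r)^2}{1+2r}$ increases with $t$. So $r$ is convex, with $r(0)=1/\rho$ and $r(1)=0$. For $0<\delta\le t\le1$, it follows that
\begin{equation}\label{eq:sched}
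0\le V(t-\delta)-V(t)\le\delta\,\theta(t)\qquad\text{and}\qquad1-\rho\,r(t)\ge t.
\end{equation}

Delete the loops of the matroid, so that $M\le\OPT-f(\bz)$. We may assume $M>0$, since otherwise $f$ is constant. Let $\mathcal P$ be the matroid polytope. The inner loop of Algorithm~\ref{alg} builds a fractional solution with prescribed row sums $m$, and the outer loop learns $m$.

\begin{algorithm}[ht]
\caption{Gain maximization under a matroid constraint}\label{alg}
\DontPrintSemicolon
\KwIn{Oracles for $f$ and the matroid; $\varepsilon\in(0,1/20)$.}
$\eta\leftarrow\varepsilon/n$, $T\leftarrow\lceil n^2/\varepsilon^2\rceil$, $\delta\leftarrow1/\lceil n^4/\varepsilon^3\rceil$, $q\leftarrow\bz\in\mathcal P$.\;
\For{$\tau=1,\ldots,T$}{
$m\leftarrow(1-\eta)q$, $\bx\leftarrow\bz$, $\lambda\leftarrow\bz$.\;
\For{$t=\delta,2\delta,\ldots,1$}{
Estimate $g$ so that $\partial_{i,j}F(\bx)\le g_{i,j}\le\min\{M,\ \partial_{i,j}F(\bx)+2\eta M\}$ for all $i,j$.\;
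\For{$i\in[n]$}{
Let $p_i$ be the distribution of Lemma~\ref{lem:rule} for $g_i$ and $r(t)$.\;
$\Omega_i\leftarrow\frac t{1-m_i+m_it}-\frac{t-\delta}{1-m_i+m_i(t-\delta)}$.\;
$\bx_i\leftarrow\bx_i+m_i\Omega_ip_i$, \quad $\lambda_i\leftarrow\lambda_i+\theta(t)\,\Omega_i\max_jg_{i,j}^+$.\;
}}
$\bx^\tau\leftarrow\bx$, \quad $q\leftarrow$ the Euclidean projection of $q+\lambda/(M\sqrt T)$ onto $\mathcal P$.\;
}
\Return the rounding of $\bx^\tau$ (Lemma~\ref{lem:ext}) for a uniformly random $\tau\in[T]$.
\end{algorithm}

The weights $\Omega_i$ are positive and sum to $1$ over an inner loop. Hence $\bx^\tau$ has row sums $m\in\mathcal P$, and $\lambda\in[0,M]^n$. Each partial derivative of $F$ is an expected marginal gain. Polynomially many samples therefore make all estimates valid with probability at least $1-\varepsilon/n$: add $\eta M$ to each sample mean and truncate at $M$. Projection onto $\mathcal P$ is a separable convex quadratic problem over a polymatroid and takes polynomial time~\cite{Gro}.\footnote{We treat the numbers $V(t)$ as exact. Rounding them down to within $\delta^2$ preserves the second inequality in~\eqref{eq:sched} and adds only $O(nM\delta)$ to the error in Lemma~\ref{lem:inner}.}

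\subsection{Proof of Theorem~\ref{thm:two}: Performance analysis of Algorithm~\ref{alg}}

Let $\bo$ be an optimal solution, and let $1_O\in\mathcal P$ be the indicator vector of its support.

\begin{lemma}[\textbf{Analysis of the inner loop}]\label{lem:inner}
If the estimates are valid, each inner loop ends with
\[
F(\bx)\ge(1-\alpha)f(\bz)+\alpha f(\bo)+\langle\lambda,\,m-1_O\rangle-6\varepsilon M.
\]
\end{lemma}

\begin{proof}
Define the auxiliary point $\bh\in\Delta_k^n$ by $\bh_i=\bx_i+(1-|\bx_i|)\mathbf e_{\bo_i}$, where $\mathbf e_0=\bz$. After step $t$, let
\[
\Psi(t)=(1-V(t))F(\bx)+V(t)F(\bh).
\]
Then $\Psi(0)=(1-\alpha)f(\bz)+\alpha f(\bo)$, and $\Psi(1)$ is the final value of $F(\bx)$.

Consider step $t$. Write $\bx,\bh$ for the points before it, $\bx',\bh'$ for the points after it, and $V,r,\theta$ for the values at $t$. We have
\begin{align*}
\Psi(t)-\Psi(t-\delta)={}&(1-V)\big[F(\bx')-F(\bx)+r\,(F(\bh')-F(\bh))\big]\\
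&-\big(V(t-\delta)-V\big)\big(F(\bh)-F(\bx)\big).
\end{align*}
Since $\bh\ge\bx$, Lemma~\ref{lem:ext} shows that $a_i=\nabla_iF(\bh)$ is admissible for $g_i$. With the convention $g_{i,0}=a_{i,0}=0$, it also gives $F(\bh)-F(\bx)\le\sum_i(1-|\bx_i|)g_{i,\bo_i}^+$. From the definition of $\Omega_i$,
\begin{equation}\label{eq:omega}
\delta\,(1-|\bx_i|)=\frac{\delta(1-m_i)}{1-m_i+m_i(t-\delta)}=\Omega_i(1-m_i+m_it).
\end{equation}
In particular $\Omega_i\le\delta/\eta$, so both points move by at most $2n\delta/\eta$ in $\ell_1$-norm. Taylor's theorem and~\eqref{eq:sched} now give
\[
\Psi(t)-\Psi(t-\delta)\ge\sum_iC_i-2\eta M\sum_i\Omega_i-\frac{4Mn^2\delta^2}{\eta^2},
\]
where
\[
C_i=m_i\Omega_i(1-V)\big[\langle p_i,g_i\rangle+r(\langle p_i,a_i\rangle-a_{i,\bo_i})\big]-\delta\theta\,(1-|\bx_i|)\,g_{i,\bo_i}^+.
\]

Let $g_i^*=\max_jg_{i,j}^+$, and note that $(1-V)\frac{1+r}{1+2r}=\theta$. If $\bo_i=0$, then~\eqref{eq:out} gives $C_i\ge m_i\theta\Omega_ig_i^*$. If $\bo_i=l\ne0$, then~\eqref{eq:in}, \eqref{eq:sched} and~\eqref{eq:omega} give
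\[
C_i\ge\theta\Omega_i\big[m_it-(1-m_i+m_it)\big]g_{i,l}^+\ge(m_i-1)\,\theta\Omega_ig_i^*.
\]
Summed over all items and steps, these bounds equal $\langle\lambda,m-1_O\rangle$. The errors sum to at most $2\eta nM+4Mn^2\delta/\eta^2\le6\varepsilon M$.
\end{proof}

We finish with the usual analysis of online gradient ascent~\cite{Zin}. Let $q^\tau$ be the vector $q$ at the start of round $\tau$, and $\lambda^\tau$ the vector $\lambda$ at its end. Projection does not increase the distance to $1_O$, so
\[
\|q^{\tau+1}-1_O\|_2^2\le\|q^\tau-1_O\|_2^2+\frac2{M\sqrt T}\langle\lambda^\tau,q^\tau-1_O\rangle+\frac nT.
\]
Summing over $\tau$ gives $\frac1T\sum_\tau\langle\lambda^\tau,q^\tau-1_O\rangle\ge-nM/\sqrt T\ge-\varepsilon M$. Replacing $q^\tau$ by $(1-\eta)q^\tau$ costs at most another $\varepsilon M$. If all estimates are valid, Lemma~\ref{lem:inner} therefore yields
\[
\frac1T\sum_\tau F(\bx^\tau)-f(\bz)\ge\alpha(\OPT-f(\bz))-8\varepsilon M.
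\]
With the remaining probability, at most $\varepsilon/n$, the left side is still at least $-nM$. Rounding loses nothing in expectation, and $M\le\OPT-f(\bz)$. The gain ratio is thus at least $\alpha-10\varepsilon$, and rescaling $\varepsilon$ completes the proof. \qed

\section{Conclusions and future works}

We showed that non-monotonicity lowers the value-oracle threshold of unconstrained nonnegative $k$-submodular maximization for $k=3$ and $k=4$. We also determined the threshold for the gain ratio under a matroid constraint for every $k\ge3$.

The exact thresholds for nonnegative objectives with $k\in\{3,4\}$ remain open, and we do not claim that $0.565$ is tight. It would be interesting to know whether the two thresholds are equal, and whether a matroid constraint lowers them further.

\appendix

\section{Proof of Lemma~\ref{lem:kernel}: Properties of the kernel}\label{app:kernel}

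Throughout, write
\[
h=1-z,\qquad w=h-t,\qquad t_1=\tfrac13+2z,\qquad\zeta=(h-t_1)^+=3\big(h-\tfrac79\big)^+\le\tfrac23.
\]

\paragraph{Facts about $\mu$.}
The function $\mu^0$ is positive and increasing in $t$. Direct differentiation gives
\[
\mu^0_z=\tfrac\beta3(7t+4z)w^{-4/3}\ge0,\qquad
\mu^0_{zz}=\tfrac{4\beta}9(3+4t+z)w^{-7/3}\ge0,\qquad
w(2\mu^0_t+\mu^0_z)=\mu^0.
\]
The region $t>t_1$ occurs only when $z<2/9$. There $w<\zeta$, and $\mu$ equals $\kappa(z):=\frac{19}3\beta\zeta^{-1/3}$, which satisfies $\kappa'=\kappa/\zeta$ and $\kappa''>0$. Hence $\mu$ is continuous, piecewise smooth, and nondecreasing in both variables. For $t\ne t_1$,
\begin{equation}\label{eq:transport}
w(2\mu_t+\mu_z)\le\mu,\qquad\text{with equality if }t<t_1.
\end{equation}

In terms of $w$, we have $\mu=\beta(4+3h-w)w^{-1/3}$ for $w>\zeta$ and $\mu=\kappa$ for $w<\zeta$. Also $4+3h=\frac{19}3+\zeta$ when $\zeta>0$. Integrating powers of $w$ gives
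\begin{align}
\int_0^h\mu(u,z)\,du&=\beta\big[N(h)-\tfrac{19}6\zeta^{2/3}-\tfrac9{10}\zeta^{5/3}\big],\label{eq:A}\\
\int_0^h(h-u)\mu_z(u,z)\,du&=\beta\big[2h^{2/3}+\tfrac1{10}h^{5/3}+\tfrac9{10}\zeta^{5/3}\big],\label{eq:B}\\
\int_0^h(h-u)\mu(u,z)\,du&=\beta\big[\tfrac{12}5h^{5/3}+\tfrac{57}{40}h^{8/3}-\tfrac{19}{30}\zeta^{5/3}-\tfrac9{40}\zeta^{8/3}\big].\label{eq:C}
\end{align}

\paragraph{Facts about $N$.}
The function $N$ is increasing, so $\varphi'$ is decreasing. Cubing shows that $(7/9)^{2/3}>0.84574$. Thus $N(7/9)=\frac{271}{30}(7/9)^{2/3}>7.63985$ and $\beta<0.130893$. On $[7/9,1]$, the derivative $N'(h)=4h^{-1/3}+\frac{13}2h^{2/3}$ is increasing and lies in $[9.81,10.5]$. Hence
\begin{equation}\label{eq:N}
3.27\,\beta\zeta\le(\beta N(h)-1)^+\le3.5\,\beta\zeta\qquad\text{for all }h\in(0,1].
\end{equation}
Since $\zeta\le2/3$, we have $3.5\zeta\le\frac{19}6\zeta^{2/3}$ and $\frac9{10}\zeta^{5/3}\le3.27\zeta$. So~\eqref{eq:A} and~\eqref{eq:B} imply
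\begin{equation}\label{eq:top}
\int_0^h\mu(u,z)\,du\le1,\qquad\int_0^h(h-u)\mu_z(u,z)\,du\le\varphi'(z).
\end{equation}

\paragraph{First derivatives.}
For $(x,y,z)\in D$, put $v=x+y$, $t=\min\{2y,v\}$ and $d=v-t=(x-y)^+$. Then $v<h$ and $d<w$. On both sides of the plane $x=y$,
\begin{equation}\label{eq:der}
\Phi_x=1-\int_0^t\mu(u,z)\,du,\quad
\Phi_y=\Phi_x-2d\,\mu(t,z),\quad
\Phi_z=\varphi'(z)-\int_0^t(v-u)\mu_z(u,z)\,du.
\end{equation}
These expressions are continuous on $D$, so $\Phi$ is continuously differentiable. They are also piecewise smooth along each coordinate line.

\paragraph{Pairwise monotonicity.}
By~\eqref{eq:top}, $\Phi_x\ge0$ and $\Phi_z\ge0$. Since $\mu$ is nondecreasing in its first argument, \eqref{eq:top} also gives
\[
\Phi_x\ge\int_t^h\mu(u,z)\,du\ge w\,\mu(t,z)\ge d\,\mu(t,z),
\]
and so $\Phi_x+\Phi_y\ge0$. Finally, $d<w$ and $v<h$ imply
\[
\Phi_y+\Phi_z\ge E(t,z):=1+\varphi'(z)-2w\,\mu(t,z)-\int_0^t\big(\mu(u,z)+(h-u)\mu_z(u,z)\big)\,du.
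\]
Since $2h\mu(0,z)=\beta(8h^{2/3}+4h^{5/3})$, we have $E(0,z)=(1-\beta N(h))^+\ge0$. By~\eqref{eq:transport}, $E_t=\mu-w(2\mu_t+\mu_z)\ge0$. Hence $E\ge0$.

The same computation shows that $E$ vanishes identically for $z<2/9$ and $t<t_1$. Differentiating this identity in $z$ and letting $t$ increase to $t_1$ gives
\begin{equation}\label{eq:id}
\varphi''(z)-\int_0^{t_1}(h-u)\mu^0_{zz}(u,z)\,du=2\zeta\,\mu_z^0(t_1,z)-2\kappa(z)\qquad(z<2/9).
\end{equation}

\paragraph{Diminishing returns.}
The quantities $t$ and $v$ are nondecreasing in $x$ and $y$, and $d$ is nondecreasing in $x$. With the monotonicity of $\mu$, \eqref{eq:der} shows directly that $\Phi_x$ is nonincreasing in all variables, $\Phi_y$ in $x$ and $z$, and $\Phi_z$ in $x$ and $y$. Moreover, $\Phi_{yy}=-\mu\le0$ for $x<y$, and $\Phi_{yy}=-4d\mu_t\le0$ for $x>y$ and $t\ne t_1$.

It remains to show that $\Phi_{zz}\le0$ when $z\ne2/9$ and $t\ne t_1$. If $t<t_1$, then $\Phi_{zz}=\varphi''-\int_0^t(v-u)\mu^0_{zz}\,du\le0$. If $t>t_1$, split the last integral in~\eqref{eq:der} at $t_1$ and differentiate, using $dt_1/dz=2$. Dropping the nonpositive term $-\int_{t_1}^t(v-u)\kappa''\,du$ leaves
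\[
\Phi_{zz}\le\varphi''(z)-\int_0^{t_1}(v-u)\mu^0_{zz}(u,z)\,du+2(v-t_1)\big(\kappa'(z)-\mu^0_z(t_1,z)\big).
\]
The right side is affine in $v\in[t_1,h]$. It is nonpositive at $v=t_1$. At $v=h$ it is zero, by~\eqref{eq:id} and $\zeta\kappa'=\kappa$. Hence $\Phi_{zz}\le0$.

\paragraph{Lower bounds.}
By definition, $\Phi(x,y,z)\ge G(v,z)$. By~\eqref{eq:top}, $G$ is nondecreasing in $v$, so $G(v,z)\ge\varphi(z)\ge0$. Also $\mu(u,0)\le\kappa(0)<1$ and $v<1$, so $\Phi(x,y,0)\ge v-t\ge x-y$.

\paragraph{Gap.}
If $x\le y$, then $t=v$ and $\Phi=G(v,z)$. Since $G$ is nondecreasing in $v$,
\[
G(v,z)\le H(z):=\varphi(z)+h-\int_0^h(h-u)\mu(u,z)\,du.
\]
For $z>2/9$, \eqref{eq:C} gives $H'(z)=\beta N(h)-1\le0$. We may therefore assume $z\le2/9$. In this range, $\varphi(z)=-z+\beta[\frac{24}5(1-h^{5/3})+\frac32(1-h^{8/3})]$, and so
\[
H(z)=U(h)+\beta\big[\tfrac{19}{30}\zeta^{5/3}+\tfrac9{40}\zeta^{8/3}\big],\qquad
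U(h)=2h-1+\beta\big[\tfrac{63}{10}-\tfrac{36}5h^{5/3}-\tfrac{117}{40}h^{8/3}\big].
\]
By~\eqref{eq:N}, $U'(h)=2-2\beta N(h)\le-6.54\beta\zeta$. Integrating from $7/9$ gives $U(h)\le U(7/9)-1.09\beta\zeta^2$. The definition of $\beta$ gives $U(7/9)=6.3\beta-\frac{2539}{9756}$. With $s=\zeta^{1/3}\in[0,1]$, we obtain
\[
H(z)\le6.3\beta-\tfrac{2539}{9756}+\beta s^5\big(\tfrac{19}{30}-1.09s+\tfrac9{40}s^3\big).
\]
The last factor is decreasing on $[0,1]$ and negative at $s=2/3$. On $[0,2/3]$ it is at most $\frac{19}{30}-0.99s$. The function $s^5(\frac{19}{30}-0.99s)$ is maximized at $s=\frac{19}{36\cdot0.99}<0.5332$, where it equals $\frac{19}{180}s^5<0.0046$. Therefore
\[
H(z)<6.3046\cdot0.130893-0.26025<0.56498.
\]
This completes the proof. \qed

\section{Proof of Lemma~\ref{lem:rule}: The label rule}\label{app:rule}

Order the labels so that $g_1\ge\cdots\ge g_k$. If $g_1\le0$, an admissible vector exists only when $a=g=\bz$, and any $p$ works. Otherwise scale so that $g_1=1$, and write
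\[
y=g_2^+,\qquad b=g_3^+,\qquad\theta=\frac1{1+2r},\qquad c'=(1-\rho r)c.
\]
Then $r\le7/6$ and $c=(1+r)\theta=1-r\theta=\frac{1+\theta}2$.

\paragraph{Bounding the losses.}
All our distributions satisfy $p_1\ge\cdots\ge p_k$. Let $J$ be $[k]$ or $[k]\setminus\{l\}$, let $j\in\{1,2\}$ be its least element, and let $p(J)=\sum_{i\in J}p_i$. We claim that every admissible $a$ satisfies
\[
\sum_{i\in J}p_ia_i\ge-b\,\big(2p_j-p(J)\big)^+.
\]
This is clear unless $a_i=-\xi<0$ for some $i\in J$. In that case all other entries of $a$ are at least $\xi$, so the sum is at least $-\xi(2p_i-p(J))$. If $i\ne j$, this is nonnegative because $p_i\le p_j$. If $i=j$, then $\xi\le a_3\le b$. This proves the claim.

It follows that $-\langle p,a\rangle\le L_0$ and $a_l-\langle p,a\rangle\le L_l$, where
\[
L_0=b(2p_1-1)^+,\qquad L_l=(1-p_l)g_l^++b(2p_j+p_l-1)^+,
\]
with $j=2$ if $l=1$ and $j=1$ otherwise. Writing $\Gamma=\langle p,g\rangle$, it suffices to find $p$ with
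\[
\Gamma-rL_0\ge c\qquad\text{and}\qquad\Gamma-rL_l\ge c'g_l^+\quad\text{for all }l\in[k].
\]

\paragraph{Case 1: $b\le\theta$ and $y\le1-2r/5$.}
Take $p=(1,0,\ldots,0)$. Then $\Gamma=1$, $L_0=b$, $L_1=0$, and $L_l\le y+b$ for $l\ge2$. Since $1-rb\ge c\geq c'$, it remains to check that $c-ry\ge c'y$. This follows from
\[
\frac{r+c'}c\le1+\frac{r(1+8r)}{7(1+r)}\le\frac1{1-2r/5}.
\]
The first inequality uses $\rho\ge6/7$, and the second reduces to $r(4r-3)^2\ge0$.

\paragraph{Case 2: $b\le\theta$ and $y>1-2r/5$.}
Take $p=(\frac12,\frac12,0,\ldots,0)$. Then $L_0=0$, and $L_l\le\frac{1+b}2\le c$ for all $l\in[k]$. Also $\Gamma>1-\frac r5\ge c(1+\frac r7)$, where the last inequality reduces to $19r^2\le23r$. Hence $\Gamma\ge c$ and $\Gamma-rL_l\ge c(1-\frac67r)\ge c'$.

\paragraph{Case 3: $b>\theta$ and $\min\{r,y\}\le3/4$.}
Take $p=(\frac12,\frac13,\frac16,0,\ldots,0)$. Then $L_0=0$ and $\Gamma=\frac12+\frac y3+\frac b6\ge\frac{1+b}2\ge c$. Since $L_1=\frac12+\frac b6$,
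\[
\Gamma-rL_1\ge\frac{1-r}2+\theta\Big(\frac12-\frac r6\Big)=(1-r)c+\frac{r\theta}3\ge(1-r)c+\frac{rc}7\ge c',
\]
where we used $c=(1+r)\theta\le\frac{13}6\theta$. For $l\ge2$ we have $L_l\le\frac{2y+b}3$, so
\[
\Gamma-rL_l\ge\frac{1+y}2-ry-\frac{(y-b)(1-2r)}6.
\]
We show that the right side is at least $c'y$.

If $r>3/4$, then $y\le3/4$, and the right side is at least $(\frac76-r)y\ge c'y$. If $r\le3/4$, use $\frac{1+y}2\ge y$ and $y-b\le(1-\theta)y=2r\theta y$. The right side is then at least $y\,[1-r-\frac13r\theta(1-2r)^+]$. This suffices, because
\[
1-r-c'=r\theta\big(\rho(1+r)-2r\big)\ge r\theta\,\frac{6-8r}7\ge\frac{r\theta(1-2r)^+}3.
\]

\paragraph{Case 4: $b>\theta$ and $\min\{r,y\}>3/4$.}
Here $c<7/10$. Let $p_j=1-\nu/g_j$ if $g_j>\nu$ and $p_j=0$ otherwise, with $\nu\in(0,1)$ chosen so that $\sum_jp_j=1$. Such a $\nu$ exists because $g_2>0$, and it can be found by trying each support size. Then $(1-p_j)g_j^+\le\nu$ for all $j$, with equality when $p_j>0$. We have $p_1=1-\nu$ and $p_2=1-\nu/y>0$. The inequality $p_1+p_2\le1$ gives $\nu\ge\frac y{1+y}>\frac37$. Moreover,
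\[
\Gamma\ge p_1+\nu(1-p_1)+p_2(y-\nu)\ge\tfrac34+p_2(y-\nu).
\]

If $\nu\ge1/2$, then $L_0=0$ and $\Gamma>c$. If $\nu<1/2$, then $p_2>1/3$ and $y-\nu>1/4$, so $\Gamma>5/6$. In addition $p_3\le\nu/2<1/4$, so $b\le\nu/(1-p_3)<2/3$ and $rL_0\le\frac76\cdot\frac23\cdot\frac17=\frac19$. In both situations, $\Gamma-rL_0\ge c$.

It remains to prove $L_l\le\rho\Gamma$ for $l\in[k]$, since then $\Gamma-rL_l\ge(1-\rho r)\Gamma\ge c'$. We have
\[
L_l\le\nu+b(2p_1+p_2-1)^+,\qquad\Gamma=\nu\sum_j\frac{p_j}{1-p_j}.
\]
If $2p_1+p_2\le1$, Jensen's inequality gives $\Gamma\ge\frac k{k-1}\nu$, so $L_l\le(1-\frac1k)\Gamma\le\rho\Gamma$.

Otherwise put $v=p_1+p_2$, so that $p_2=\nu+v-1$. Then $b\le\nu/(1-p_3)\le\nu/v$, and hence $L_l/\nu\le2-\nu/v$. The AM-GM inequality gives $\frac{p_2}{1-p_2}\ge2p_2+2\sqrt2-3$. Using $\frac{p_j}{1-p_j}\ge p_j$ for $j\ge3$, we get $\Gamma/\nu\ge\frac1\nu+2\nu+v+2\sqrt2-5$. Therefore
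\[
\frac{6\Gamma-7L_l}\nu\ge\frac6\nu+12\nu+6v+\frac{7\nu}v-(44-12\sqrt2).
\]
Split the first four terms into $5$, $3$, $2$ and $2$ equal parts, respectively. By AM-GM, their sum is at least
\[
12\big((6/5)^5\cdot4^3\cdot3^2\cdot(7/2)^2\big)^{1/12}>27.06>44-12\sqrt2.
\]
Thus $L_l\le\frac67\Gamma\le\rho\Gamma$, which completes the proof. \qed

\end{document}
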